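# Polynomial-time screening of interactions of any order in the Cox model with weak heredity, dependent binary covariates and generic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heredity constraints suggest that interactions can be reached from their parents, without enumerating all candidates. We prove this for the Cox model under weak heredity, with no limit on the interaction order. The $p$ covariates are binary and have an unknown joint law whose one-variable conditional probabilities are bounded away from 0 and 1. The log relative risk is bounded, and censoring may depend on the covariates provided follow-up is adequate. The $s$ coefficients are drawn uniformly from an arbitrary box with sides at least $\sigma$. With probability at least $1-\epsilon$, a randomized algorithm returns a list containing all true terms and estimates the log relative risk. The list length and sample size are polynomial in $s$, $\log p$, $1/\sigma$ and $1/\epsilon$. For any fixed $\zeta>0$, the running time is $p^{1+\zeta}$ times such a polynomial. The exponents do not depend on the order, which may be as large as $s$. Under a sparse eigenvalue condition, automatic for orders $O(\log s)$, selection is exact and the oracle property holds. The exponents are large, and the result is theoretical.

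*Keywords:* Computational complexity; Oracle property; Smoothed analysis; Variable selection; Weak heredity

## 1. Introduction

In the regression model of Cox (1972), a subject with covariates $X=(X_1,\ldots,X_p)$ has hazard
$$h(t\mid X)=h_0(t)\exp\{g(X,\theta)\},\tag{1}$$
where $h_0$ is unspecified. When treatments and biomarkers modify one another's effects, $g$ contains products of covariates. There are $\binom pk$ products of order $k$, so even listing them soon becomes impossible. The usual response is to assume heredity (Hamada and Wu, 1992). A parent of an interaction is obtained by deleting one factor. Strong heredity requires all parents to be in the model, and weak heredity requires at least one.

Wang et al. (2014), building on Choi et al. (2010), proposed an adaptive Lasso for (1) with pairwise interactions and strong heredity. They gave an oracle property for a local minimizer when $p=o(n^{1/5})$, and mentioned higher orders, weak heredity and larger $p$ as extensions. High-dimensional theory for the Cox model exists (Bradic et al., 2011; Huang et al., 2013), but applying it means forming every candidate product. The basic question is whether heredity makes that enumeration unnecessary.

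Earlier positive answers restrict the covariate law. Hao and Zhang (2014) analyzed hereditary forward selection for quadratic regression under Gaussian-type design conditions. In learning theory, weakly hereditary models are called staircase functions, and Abbe et al. (2021) showed that they can be learned efficiently from independent uniform signs. Kalai et al. (2009) treated randomly perturbed product laws. Chandrasekaran and Klivans (2025) learned functions of $O(\log p)$ variables under Markov random fields with perturbed external fields. Heidari and Khardon (2025) allowed Bayesian network designs, but required responses at chosen covariate values. Kocaoglu et al. (2014) perturbed the coefficients, as we do, with a uniform design and time exponential in the number of terms. Under the overlap condition used here, the method of Klivans and Meka (2017) needs neither heredity nor perturbation, but takes time $p^{O(k)}$.

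We show that weak heredity removes the dependence on order for all but a small fraction of coefficient vectors. We require binary covariates with overlap, a bounded log relative risk and adequate follow-up. The laws of the covariates and the censoring time are otherwise arbitrary and unknown. The running time is nearly linear in $p$ and contains no factor $p^k$ or $2^k$. To our knowledge, no such guarantee has been published, even for logistic regression.

Several ideas are borrowed. Random coefficients are the device of smoothed analysis (Spielman and Teng, 2004), and our covariates form a source in the sense of Santha and Vazirani (1986). We use a recursion in the style of Savitch (1970) and the exponential mechanism of McSherry and Talwar (2007). We limit what each stage reveals, as in adaptive data analysis (Dwork et al., 2015). Our integrations by parts are those behind the inequalities of van Trees (Gill and Levit, 1995) and Hardy. The new ingredients are a weighted Bessel inequality for products of any order and a search whose required precision does not grow exponentially with its depth.

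## 2. Interactions of any order with the weak heredity constraint

We observe independent copies of $(X,\widetilde T,\delta)$, where $X\in\{-1,1\}^p$, $p\ge3$, $\widetilde T=\min(T,C)$ and $\delta=I(T\le C)$. Write $X_S=\prod_{j\in S}X_j$ and
$$g(X,\theta)=\sum_{S\in\mathcal M}\theta_SX_S.\tag{2}$$
The unknown family $\mathcal M$ consists of at most $s$ nonempty sets. It obeys *weak heredity*: every $S\in\mathcal M$ with $|S|\ge2$ contains a $j$ such that $S\setminus\{j\}\in\mathcal M$. Thus orders up to $s$ can occur.

Let $H_0(t)=\int_0^th_0$, and let $X_{-j}$ denote all covariates except $X_j$. For a constant $a\in(0,1/2)$ and a number $\sigma\in(0,1)$, we assume the following.

- **(C1)** $a\le P(X_j=1\mid X_{-j})\le1-a$ for every $j$.
- **(C2)** $T$ and $C$ are independent given $X$, the law of $(X,C)$ does not depend on $\theta$, and $P\{a\le H_0(C)\le1/a\mid X\}\ge a$.
- **(C3)** $\theta$ lies in a box $\Theta\subset\mathbb R^{\mathcal M}$ with all sides at least $\sigma$, on which $|g(x,\theta)|\le1/a$ for all $x$.

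The algorithm knows $a$, $s$ and $\sigma$, but not $\mathcal M$, $\Theta$, $h_0$ or the law of $(X,C)$.

We have $P(\delta=1\mid X=x)=m\{g(x,\theta),x\}$, where
$$m(u,x)=1-E[\exp\{-e^uH_0(C)\}\mid X=x].$$
Write $m'=\partial m/\partial u$. By (C2) and the inequality $ze^{-z}\le1-e^{-z}$, there is $\kappa=\kappa(a)>0$ such that
$$\kappa\le m'(u,x)\le m(u,x)\le1\qquad(|u|\le1/a).\tag{3}$$
The screening stage uses only this property of the outcome.

For a fixed weight $w(X)\ge0$ and $S\in\mathcal M$, the quantity $E(wX_S\delta)$ has derivative at least $\kappa Ew$ in $\theta_S$. It is therefore rarely close to zero. Two obstacles remain. First, dependence can make very many false products correlated with $\delta$. We choose weights that limit their number. Second, these weights depend on the candidates found earlier, and hence on $\theta$. Compensating by raising the precision at every order would have exponential cost. Step 3 of the algorithm avoids this.

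## 3. Theoretical properties of the estimator

Fix $\zeta>0$. For $\epsilon\in(0,1)$ put
$$K=K_0\,s\log p/(\sigma\epsilon),$$
where $K_0$ is a constant. Operations are counted in real arithmetic. Section 4 defines a list $\widehat{\mathcal D}$, an estimate $\hat\theta$ indexed by that list, and a selected model $\widehat{\mathcal M}$.

**Theorem 1.** *There are constants $K_0$ and $c$, depending only on $a$ and $\zeta$, with the following property. Suppose that weak heredity and (C1)–(C3) hold, and that $\theta$ is uniform on $\Theta$. The algorithm uses at most $K^c$ subjects and $p^{1+\zeta}K^c$ operations, and with probability at least $1-\epsilon$:*

(i) *(Sure screening) $\mathcal M\subset\widehat{\mathcal D}$ and $|\widehat{\mathcal D}|\le K^c$.*

(ii) *(Consistency) $\operatorname{Var}\{g(X,\hat\theta)-g(X,\theta)\}\le\epsilon$, where the variance is over a new $X$.*

The probability covers $\theta$, the data and the algorithm. By Markov's inequality, the conclusions hold with probability at least $1-\sqrt\epsilon$ at every fixed $\theta$ outside a subset of $\Theta$ of relative volume at most $\sqrt\epsilon$. This subset may depend on $h_0$ and the law of $(X,C)$.

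For exact selection we add a sparse eigenvalue condition.

- **(C4)** All members of $\mathcal M$ have size at most a known $k\le s$. For a known constant $b$ and every $N$, the covariance matrix of any $N$ distinct products $X_S$ with $1\le|S|\le k$ has smallest eigenvalue at least $(2Ns)^{-b}$.

**Theorem 2.** *Under the conditions of Theorem 1 and (C4), with the constants now also depending on $b$, the same resource bounds hold, and with probability at least $1-\epsilon$:*

(i) *(Sparsity) $\widehat{\mathcal M}=\mathcal M$.*

(ii) *(Oracle property) The partial likelihood fit of $\widehat{\mathcal M}$ is identical to the fit obtained when $\mathcal M$ is known.*

*If $k=O(\log 2s)$, the eigenvalue bound in (C4) follows from (C1). In particular, (C4) is automatic under strong heredity.*

In terms of the sample size $n$, selection is consistent under these conditions when $s$, $\log p$ and $1/\sigma$ are at most a sufficiently small power of $n$.

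Neither heredity nor the exceptional set can simply be dropped, unless parities can be learned efficiently in noise. Let $X$ be uniform, and let a sign $Z$ equal $X_S$ with probability $3/4$. Let $P_\pm$ be the law of $(\widetilde T,\delta)$ for hazard $e^{\pm\theta}$ and $C=1$. For small $\theta$, the measures $Q_\pm=(3P_\pm-P_\mp)/2$ are probability laws. Drawing from $Q_Z$ then produces data from (1) with $g=\theta X_S$. No polynomial-time method for finding $S$ from $(X,Z)$ is known (Blum et al., 2003; Valiant, 2015).

## 4. Computational algorithm

Put $\beta=a^2\kappa/64$, $R=\lceil1/\zeta\rceil$ and $J=\lceil\sqrt{\log K}\rceil$. There are $R+30J$ preliminary rounds. Set $(\eta_t,\Lambda_t)=(K^{-5},K^2)$ for $t\le R$ and $(\eta_t,\Lambda_t)=(K^{-5/J},\log^2K)$ for $t>R$. Define
$$\nu_0=K^{22},\qquad \tau_t=\frac{\beta\eta_t}{78\sqrt{\nu_{t-1}}\log K},\qquad \nu_t=\frac{\Lambda_t}{\tau_t^2},\qquad \tau=\nu_{R+30J}^{-1/2}.$$
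The list sizes and the batch size $n_0$ are
$$M_0=\lceil2/\tau^2\rceil,\quad N_0=M_0+1,\quad M_l=\lceil(9JN_{l-1}/\tau^2)^{1/a}\rceil,\quad N_l=3JM_l\quad(1\le l\le15),$$
$$d=(s+1)N_{15}M_0,\qquad M=\lceil d^{32/(a\beta^2)}\rceil,\qquad n_0=M^5.$$

Within a batch of $n_0$ subjects, $x_U$ is the vector of values of $X_U$. Products of vectors are entrywise, and $\langle u,v\rangle=n_0^{-1}\sum_iu_iv_i$ has norm $\|\cdot\|$. Sets with more than $s$ elements are never formed, and ties are broken by a fixed rule.

Round $t$ has its own batch. In it, $Y_i$ is $\delta_i$ times an independent Bernoulli$(\nu_t/n_0)$ variable, drawn once. Given weight vectors $w_U$, candidates $U$ are ranked by $|\hat\mu_U|$, where
$$\hat\mu_U=\nu_t^{-1}\sum_i(w_Ux_U)_iY_i.$$
Steps 1 and 2 define subroutines $\mathcal E_l$, which map a set to a list of sets. All calls use the same batches.

*Step 1 (children).* To compute $\mathcal E_0(S)$, start with the candidates $S\cup\{j\}$, $j\notin S$, and let $L=\lceil p^{1/R}\rceil$. In round $t=1,\ldots,R$, group the remaining indices $j$ by the value of $\lceil j/L^t\rceil$. Within each group, in increasing order of $j$, choose $w_j\in[a,1]^{n_0}$ to minimize
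$$\max_{i<j}|\langle w_jx_j,w_ix_i\rangle|$$
to within $\tau^2/4$, where $i$ ranges over the group. Give $S\cup\{j\}$ the weight $w_j$, and retain the top $M_0$ candidates of each group. Return $S$ and the final survivors.

*Step 2 (nearby descendants).* Assign $2J$ further rounds to each of $l=1,\ldots,15$, in order. To compute $\mathcal E_l(S)$, start with $\mathcal L=\{S\}$. In each assigned round form $\mathcal D=\bigcup_{U\in\mathcal L}\mathcal E_{l-1}(U)$. Choose weights $w_U\in[0,1]^{n_0}$, each with average at least $a/2$, to minimize the largest eigenvalue of the Gram matrix of $(w_Ux_U)_{U\in\mathcal D}$ to within 1. Add the top $M_l$ candidates to $\mathcal L$. After the last round return $\mathcal L$. Write $\mathcal E=\mathcal E_{15}$.

*Step 3 (randomized forward selection).* Take a new batch, with failure indicator vector $\delta$. Maintain a pool of covariates $V$ and a subspace $W\subset\mathbb R^{n_0}$ with orthogonal projection $\Pi$. Start from $V=\emptyset$ and $W=\{0\}$, and repeat the following $M_0$ times.

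(a) Call $U$ *anchored* if $U\subset V$ and $\|\Pi x_U\|\ge\beta$. Starting from $\mathcal L=\{\emptyset\}$, repeatedly add anchored members of $\mathcal E(S)$, for $S\in\mathcal L$. Stop when none remain or $|\mathcal L|=M$.

(b) For each $S\in\mathcal L$ and each $j\notin V$ occurring in a member of $\mathcal E(S)$, choose $w_{S,j}\in[a,1]^{n_0}$ to minimize
$$\max_{U\in\mathcal E(S):\,j\in U}\|\Pi(w_{S,j}x_U)\|$$
to within $\beta/2$. Let $W_S$ be the span of $W$, the vectors $x_U$ with $U\in\mathcal E(S)$, and all these vectors $w_{S,j}x_U$. Let $\Pi_S$ be its projection.

(c) Select one $S\in\mathcal L$ with probability proportional to $\exp\{\|(\Pi_S-\Pi)\delta\|/\tau\}$. Replace $W$ by $W_S$, and add to $V$ all covariates occurring in $\mathcal E(S)$.

Let $\widehat{\mathcal D}$ consist of the nonempty members of $\mathcal E(S)$, over all $S\in\mathcal L$ and all iterations. Under (C4), discard those of size greater than $k$.

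*Step 4 (estimation).* Take $n_1$ new pairs of subjects, where $n_1$ is a sufficiently large fixed power of $K$. For a pair, put $I_1=\delta I(\widetilde T<\widetilde T')$, $I_2=\delta'I(\widetilde T'<\widetilde T)$ and $z_\vartheta=g(X,\vartheta)-g(X',\vartheta)$. Let $\hat\theta$ minimize, to within $n_1^{-1/2}$, the average of
$$I_1\log(1+e^{-z_\vartheta})+I_2\log(1+e^{z_\vartheta})\tag{4}$$
over $\vartheta\in\mathbb R^{\widehat{\mathcal D}}$ with $\|\vartheta\|_1\le s/a$. Set $\widehat{\mathcal M}=\{S:|\hat\theta_S|\ge1/(2K)\}$.

Every minimization above is convex. We use fixed deterministic solvers that return feasible points.

## 5. Discussion

For binary covariates satisfying (C1)–(C3) and most coefficient vectors, one parent per interaction suffices to screen a model of any order in polynomial time. Since Steps 1–3 use only (3), the screening result also applies to logistic regression.

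The constants and exponents are far too large for practical use, so we report no simulations. The $\pm1$ coding matters: it keeps products of high order from becoming negligible, and weak heredity is not invariant under recoding. We do not know whether (C1) implies (C4) at all orders, or whether Theorem 1(ii) holds without (C1).

## Appendix 1: Consequences of the regularity conditions

Throughout the appendices, $K_0$ is sufficiently large. For a multilinear polynomial $f$, conditioning on $X_{-j}$ and using (C1) gives
$$a\,E(\partial_jf)^2\le\operatorname{Var}f.\tag{5}$$
Also, the weight $w_j^*(x)=a/P(X_j=x_j\mid X_{-j}=x_{-j})$ satisfies
$$a\le w_j^*\le1,\qquad E(w_j^*X_j\mid X_{-j})=0.\tag{6}$$

**Lemma 1.** *Let $\mathcal D$ consist of $N\ge2$ distinct subsets of a set with at most $v$ elements, $v\ge2$. Under (C1), there are functions $w_U(X)\in[0,1]$ such that $Ew_U\ge a$ for each $U\in\mathcal D$,*
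$$\sum_U\{E(w_UX_Uz)\}^2\le N^{1-a}Ez^2\quad\text{for all }z=z(X),\tag{7}$$
$$\frac1N\sum_UE(1-w_U)\le\frac1v+\frac{4\log v}{a\log N}.\tag{8}$$

*Proof.* Let $\pi_j=P(X_j=1\mid X_1,\ldots,X_{j-1})\in[a,1-a]$. Let a random set $B$ contain each index independently with probability $2a$, and generate $X_1,\ldots,X_p$ in order. If $j\in B$, let $X_j$ be a fair sign. Otherwise let $X_j=1$ with probability $(\pi_j-a)/(1-2a)$. Then $X$ has the correct law. Moreover, $E(X_UX_{U'}\mid B)=0$ whenever the largest index at which $U$ and $U'$ differ belongs to $B$.

For $1\le j\le p+1$, let $\mathcal D_j(U)$ be the class of members of $\mathcal D$ that agree with $U$ on $\{j,\ldots,p\}$. Put $r_j(U)=|\mathcal D_j(U)|/|\mathcal D_{j+1}(U)|$, so that $\prod_jr_j(U)=1/N$. Fix $B$ and work in $L^2\{P(\cdot\mid B)\}$. We claim that, for each class $\mathcal C$ at level $j$, the operator
$$\sum_{U\in\mathcal C}\Big\{\prod_{i<j,\ i\notin B}r_i(U)\Big\}X_U\otimes X_U$$
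has norm at most 1. This is clear for $j=1$. A class at level $j+1$ splits into at most two classes at level $j$. If $j\notin B$, its operator is a convex combination of theirs. If $j\in B$, it is their sum, and their ranges are orthogonal. The claim follows by induction.

Let $Q_U=\sum_{j\in B}\log\{1/r_j(U)\}$. At level $p+1$ the claim reads
$$N^{-1}\sum_Ue^{Q_U}\{E(X_Uz\mid B)\}^2\le E(z^2\mid B).$$
Set $w_U=P(Q_U\ge a\log N\mid X)$. Then $E(w_UX_Uz)=E\{I(Q_U\ge a\log N)E(X_Uz\mid B)\}$, so Jensen's inequality gives (7). Since $0\le Q_U\le\log N$ and $EQ_U=2a\log N$, we have $Ew_U\ge a$.

For each $j$, at most a fraction $v^{-2}$ of the sets have $r_j(U)<v^{-2}$, and only $v$ indices can have $r_j\ne1$. Thus, for all but a fraction $1/v$ of the sets, $\operatorname{Var}Q_U\le4a\log v\log N$. Chebyshev's inequality gives (8). ∎

Call a batch *regular* if the following holds for every family of between 2 and $M$ sets of size at most $s$: the sample means of $w_U$, $w_Uw_{U'}X_UX_{U'}$ and $X_UX_{U'}$ are within $1/(KM)$ of their expectations. There are at most $(p+1)^{sM}$ families. By Hoeffding's inequality, a batch is regular with probability at least $1-K^{-20}$. In a regular batch, the weights of Lemma 1 have averages at least $a/2$, and the Gram matrix of the vectors $w_Ux_U$ has norm at most $2N^{1-a}$.

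Next let $\theta$ be uniform on $\Theta$. A *record* is a variable $\omega$ with finitely many values, whose conditional probabilities $f(\theta,\omega)$ are positive and Lipschitz in $\theta$. Its scores are $Z_S=\partial\log f/\partial\theta_S$. We say that it has *precision* $A$ if $A\ge K^{11}$ and $E\exp(|Z_S|/A)\le6$ for all $S\in\mathcal M$. Put
$$\chi(\theta)=\min\{1,K^{11}\operatorname{dist}(\theta,\partial\Theta)\}.$$
Then $|\nabla\chi|\le A$ and $P(\chi<1)\le K^{-10}$.

**Lemma 2.** *Let $\omega$ have precision $A$, let $G$ be an event determined by $\omega$, and let $\Psi(\theta,\omega)$ be continuously differentiable in $\theta$.*

(i) *Suppose $\Psi$ is scalar and $\partial\Psi/\partial\theta_S\ge\beta$ on $G$, for some $S=S(\omega)$. If $\eta=13uA\log K/\beta\le1$, then*
$$P(G,\ |\Psi|<u)\le\eta P(G)+2K^{-10}.$$

(ii) *Suppose $\Psi\in\mathbb R^q$, with Jacobian $\dot\Psi$ in $q$ fixed coordinates of $\theta$. Suppose that $\operatorname{tr}\dot\Psi\ge\beta q$ and $\Psi^T\dot\Psi\Psi\le2|\Psi|^2$ on $G$. Then, for integers $2\le r\le\beta q/4$,*
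$$P(G,\ \chi=1,\ |\Psi|\le u)\le\{8ruA/(\beta\sqrt q)\}^r.$$

*Proof.* (i) Let $\varphi$ be $\Psi$ truncated to $[-u,u]$. For each $\omega\in G$, integrate $\chi f\,\partial\varphi/\partial\theta_S$ by parts. There is no boundary term, so
$$\beta P(G,\chi=1,|\Psi|<u)\le uA\,E\{I(G)(1+Z)\},\qquad Z=\max_S|Z_S|/A.$$
Since $Ee^Z\le6s$, we have $E(Z-12\log K)_+\le K^{-10}$. The bound follows.

(ii) Let $\phi=(|\Psi|^2+\varrho)^{-1/2}$ with $\varrho>0$. On $G$,
$$\operatorname{div}(\phi^r\Psi)=\phi^r\operatorname{tr}\dot\Psi-r\phi^{r+2}\Psi^T\dot\Psi\Psi\ge\beta q\phi^r/2.$$
Multiply by $\chi^rf$ and integrate by parts. With $\mathbf Z$ the vector of the $q$ scores,
$$\tfrac12\beta q\,E\{I(G)(\chi\phi)^r\}\le E\{I(G)(\chi\phi)^{r-1}(rA+|\mathbf Z|)\}.$$
Each score has $L^r$ norm at most $3rA$, so $|\mathbf Z|$ has $L^r$ norm at most $3rA\sqrt q$. By Hölder's inequality, $I(G)\chi\phi$ has $L^r$ norm at most $8rA/(\beta\sqrt q)$. Apply Markov's inequality and let $\varrho\to0$. ∎

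## Appendix 2: Proof of Theorem 1

**Resources.** We have $\nu_t/\nu_{t-1}=\Lambda_t(78\log K)^2/(\beta\eta_t)^2$. This is at most $K^{13}$ for $t\le R$, and its product over the later rounds is $K^{300+o(1)}$. Hence all sizes in Section 4 are bounded by a fixed power of $K$. Also $|\mathcal E_l(S)|\le N_l$ and $\tau\le\tau_t$.

A group in Step 1 has at most $LM_0$ members. Each $w_j$ is found by $O(\tau^{-4})$ projected subgradient iterations, each costing $O(n_0LM_0)$. One call of $\mathcal E_0$ therefore costs $p^{1+\zeta}K^{O(1)}$. The number of calls and the sizes of all other convex programs are $K^{O(1)}$.

**One round.** In any batch, let $m_\theta$ be the vector of values of $m\{g(X,\theta),X\}$. Consider the record consisting of the covariates and the $Y_i$ through round $t$, together with the covariates of the next batch. Given $\theta$ and the covariates, (3) shows that each score is a sum of independent centered terms bounded by 1. Its variance is at most $2\sum_{t'=1}^t\nu_{t'}\le4\nu_t$. Using $e^x\le1+x+x^2$ for $|x|\le1$, this record has precision $2\sqrt{\nu_t}$.

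Fix a call $\mathcal E_l(S)$ and one of its rounds $t$. Let the event $G$ and the set $U\in\mathcal M$ be determined by earlier rounds, and suppose $U$ is a candidate on $G$. We claim that
$$P(G,\ U\text{ is not retained})\le\eta_tP(G)+3K^{-10}.\tag{9}$$

The conditional mean of $\hat\mu_U$ is $\mu_U=\langle w_Ux_U,m_\theta\rangle$, and $\partial\mu_U/\partial\theta_U\ge a\kappa/2\ge\beta$. Lemma 2(i), with $A=2\sqrt{\nu_{t-1}}$, gives
$$P(G,\ |\mu_U|<3\tau_t)\le\eta_tP(G)+2K^{-10}.$$
By Bernstein's inequality, each statistic is within $\tau_t$ of its mean except with probability $2e^{-\Lambda_t/4}$. This holds for all competing candidates at once except with probability $K^{-20}$. It remains to show that, except with probability $K^{-20}$, at most $M_l$ of them have $|\mu|\ge\tau_t$.

For $l=0$, the vectors $w_ix_i$ with $i<j$ do not depend on column $j$ of the current batch. By (6) and Hoeffding's inequality, $w_j^*$ makes the objective of Step 1 at most $\tau^2/4$ for every $j$, except with probability $2p^2e^{-n_0\tau^4/32}$. The weighted products in a group then have pairwise inner products at most $\tau_t^2/2$ in absolute value. If $N$ of them have $|\mu|\ge\tau_t$, adding them with appropriate signs gives $N\tau_t\le(N+N^2\tau_t^2/2)^{1/2}$. Hence $N\le M_0$.

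For $l\ge1$ and a regular batch, $\sum_{U'\in\mathcal D}\mu_{U'}^2\le3|\mathcal D|^{1-a}$. The number in question is therefore at most $3(3JM_lN_{l-1})^{1-a}/\tau^2\le M_l$. This proves (9).

**Steps 1 and 2.** Fix one parent in $\mathcal M$ for each interaction, and let $\emptyset$ be the parent of each main effect. This makes $\mathcal M\cup\{\emptyset\}$ a tree. A subroutine has *reach* $q$ if its output at every node contains all descendants within distance $q$. By (9), $\mathcal E_0$ has reach 1 except with probability $O(K^{-4})$.

Suppose $\mathcal E_{l-1}$ has reach $J^{l-1}$, an event determined before the rounds of $\mathcal E_l$. Fix a node $S$ and a descendant $F$ within distance $J^l$. In each round of the call $\mathcal E_l(S)$, take the furthest node of $\mathcal L$ on the path from $S$ to $F$. The round's target is the node $J^{l-1}$ steps further along, or $F$ if that is nearer. The target is a candidate. Say that the round *misses* if $F\notin\mathcal L$ at its start and the target is not retained.

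If $F\notin\mathcal E_l(S)$, at least $J$ of the $2J$ rounds miss. By repeated use of (9), the probability that $\mathcal E_{l-1}$ has the stated reach and $J$ specified rounds all miss is at most $K^{-5}+3JK^{-10}$. There are at most $4^Js^2$ choices of these rounds and of $(S,F)$. By induction, $\mathcal E$ has reach $J^{15}$ except with probability $O(K^{-2})$. Put $q=J^{14}$, so that this reach is at least $2q$.

**Removing the outcome noise in Step 3.** Consider the ideal run in which $\delta$ is replaced by $m_\theta$. Its selections use the gains
$$D_S=\|(\Pi_S-\Pi)m_\theta\|.$$
At a common history, the real and ideal selection laws differ in total variation by at most $2\tau^{-1}\max_S\|(\Pi_S-\Pi)(\delta-m_\theta)\|$. Given $\theta$, the earlier rounds and the covariates, the ideal history is independent of $\delta$. Each projection has rank at most $d$. The expected total variation distance between the runs is thus at most
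$$2M_0\tau^{-1}(Md/n_0)^{1/2}\le K^{-2}.$$
We analyze the ideal run from now on. Throughout it, $\dim W\le d$ and $|V|\le d$.

**The list $\mathcal L$ is never cut short.** Suppose the batch is regular and $M$ sets of size at most $s$ are anchored. Apply Lemma 1 to them with $v=d$, and write $x_U=w_Ux_U+(1-w_U)x_U$. Averaging $\|\Pi x_U\|^2$ over these sets gives
$$\beta^2\le4dM^{-a}+2\Big(\frac1d+\frac{4\log d}{a\log M}+\frac1K\Big)\le\frac{\beta^2}4+\frac8K,$$
a contradiction. Hence $\mathcal L$ contains every anchored member of $\mathcal E(S)$ for all $S\in\mathcal L$.

**The weights in Step 3.** The sequence of selected families $\mathcal E(S)$ determines $V$. By induction, $W$ is a function of this sequence and the columns indexed by $V$. Fix any possible sequence, an index $j\notin V$, and a set $U\ni j$. Given the other columns, (6) shows that the entries of $w_j^*x_U$ are independent, centered and bounded by 1. Hoeffding's inequality, applied to an orthonormal basis of $W$, gives
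$$P\{\|\Pi(w_j^*x_U)\|>\beta/2\}\le2d\exp\{-n_0\beta^2/(8d)\}.$$
There are at most $(p+1)^{3d}$ choices of the sequence, $j$ and $U$. Except with probability $K^{-2}$, all the computed weights therefore satisfy
$$\|\Pi(w_{S,j}x_U)\|\le\beta\qquad(j\in U\in\mathcal E(S)).\tag{10}$$

**The precision does not grow with the number of iterations.** Fix $U\in\mathcal M$. Let $b_i$ be the derivative in $\theta_U$ of the gain of the set selected at iteration $i$. Let $\bar b_i$ be its conditional mean given $\theta$ and the past. The gains are Lipschitz, so these derivatives exist for almost every $\theta$. The selections contribute $\tau^{-1}\sum_i(b_i-\bar b_i)$ to the score $Z_U$.

Now $|b_i|\le\|(\Pi_S-\Pi)(m'x_U)\|$ for the selected $S$, and the successive selected projections $\Pi_S-\Pi$ have orthogonal ranges. Hence $\sum_ib_i^2\le1$ on every history. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, both processes
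$$\exp\Big\{\pm\tfrac12\sum_i(b_i-\bar b_i)-\tfrac14\sum_ib_i^2\Big\}$$
are supermartingales. Consequently $E\exp\{|\sum_i(b_i-\bar b_i)|/2\}\le2e^{1/4}<6$. The earlier rounds have precision $2/\tau$. By convexity, the entire record up to any iteration has precision $4/\tau$.

**An unexplained segment forces a large gain.** A *segment* is a sequence $S_1\subset\cdots\subset S_q$ of consecutive nonempty nodes of the tree. There are at most $s$ segments. Call one *exposed* at an iteration if, for some $S\in\mathcal L$ and $w\in[a,1]^{n_0}$,
$$wx_{S_i}\in W_S\quad\text{and}\quad\|\Pi(wx_{S_i})\|\le\beta\qquad(i=1,\ldots,q).$$
Fix a segment and an iteration. Let $G$ be the event that the segment is exposed and the batch is regular. This event is determined by the record, and we fix one choice of $(S,w)$ for each value of the record in $G$.

Let $\Phi$ have columns $x_{S_i}$, and let $\Phi^*$ be its adjoint for $\langle\cdot,\cdot\rangle$. Put $\Gamma=\Phi^*\Phi$ and $\Gamma_0=E\Gamma$. For $f=\sum_ic_iX_{S_i}$, apply (5) to the index that enters at $S_i$. It shows that each tail sum $\sum_{i'\ge i}c_{i'}X_{S_{i'}}$ has second moment at most $Ef^2/a$. Subtracting consecutive tails gives $c_i^2\le4Ef^2/a$, and so $\operatorname{tr}\Gamma_0^{-1}\le4q/a$. Regularity then gives $\Gamma\succeq\Gamma_0/2$ and $\operatorname{tr}\Gamma^{-1}\le8q/a$.

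Let $Q$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most 2. Since $\operatorname{tr}\Gamma=q$, its rank is at least $q/2$. The Cauchy–Schwarz inequality yields $\operatorname{tr}(Q\Gamma)\ge aq/32$. Define
$$\Psi=Q\Phi^*\operatorname{diag}(w)(I-\Pi)m_\theta.$$
Its Jacobian in $(\theta_{S_1},\ldots,\theta_{S_q})$ is
$$\dot\Psi=Q\Phi^*\operatorname{diag}(w)(I-\Pi)\operatorname{diag}(m')\Phi.$$
The Hilbert–Schmidt norms of $\Pi\operatorname{diag}(w)\Phi$ and $\Phi$ are at most $\beta\sqrt q$ and $\sqrt q$. Therefore
$$\operatorname{tr}\dot\Psi\ge a\kappa\operatorname{tr}(Q\Gamma)-\beta q\ge\beta q.$$
Since $\Psi=Q\Psi$ and $\Phi Q$ has operator norm at most $\sqrt2$, we have $\Psi^T\dot\Psi\Psi\le2|\Psi|^2$. The columns of $(I-\Pi)\operatorname{diag}(w)\Phi$ lie in the range of $\Pi_S-\Pi$, so also $|\Psi|\le2D_S$.

Lemma 2(ii), with $A=4/\tau$, $r=J^3$ and $u=2\tau J^3$, now gives
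$$P\Big(G,\ \chi=1,\ \max_{S\in\mathcal L}D_S\le\tau J^3\Big)\le\{64/(\beta J)\}^{J^3}.\tag{11}$$
This is smaller than any fixed negative power of $K$, so it can be summed over all segments and iterations.

**Proof of part (i).** The squares of the selected gains sum to at most $\|m_\theta\|^2\le1$. At some iteration, therefore, the selected gain is at most $\tau$. The probability that a selected gain ever falls more than $\tau(J^3-1)$ below the largest available gain is at most $M_0Me^{1-J^3}$. Together with (11), this shows that, except with probability $O(K^{-2})$, there is an iteration at which no segment is exposed.

Consider that iteration. Take $F\in\mathcal M$, with path $\emptyset=F_0\subset\cdots\subset F_h=F$. Let $i$ be the largest index with $F_i\in\mathcal L$, and suppose $h-i>2q$. Then $F_{i+1},\ldots,F_{i+2q}$ all belong to $\mathcal E(F_i)$. There are two cases.

- If $F_{i+q}\subset V$, the maximality of $i$ shows that none of $F_{i+1},\ldots,F_{i+q}$ is anchored. They form an exposed segment with $S=F_i$ and $w\equiv1$.
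- Otherwise choose $j\in F_{i+q}\setminus V$. By (10), the sets $F_{i+q+1},\ldots,F_{i+2q}$ form an exposed segment with $S=F_i$ and $w=w_{F_i,j}$.

Both cases are impossible. Thus $h-i\le2q$, so $F\in\mathcal E(F_i)$ and $F\in\widehat{\mathcal D}$. The total failure probability is $O(K^{-2})\le\epsilon/4$.

**Proof of part (ii).** Condition on $\theta$ and on a list $\widehat{\mathcal D}\supset\mathcal M$. Each $\theta_S$ is a Fourier coefficient of a function bounded by $1/a$, so $\theta$ is feasible in Step 4. Given $(X,X')$, the probabilities of $I_1=1$ and $I_2=1$ are $e^{g(X,\theta)}$ and $e^{g(X',\theta)}$, respectively, times the common factor
$$\int h_0(t)P(\widetilde T\ge t\mid X)P(\widetilde T'\ge t\mid X')\,dt.$$
By (C2) and (C3), their sum is at least $a^2\{1-\exp(-2ae^{-1/a})\}$. Hence (4) is a correctly specified logistic loss for the informative pairs.

Since $|z_\theta|\le2/a$, the conditional excess risk is at least a constant times $\min(|z_\vartheta-z_\theta|^2,|z_\vartheta-z_\theta|)$. Also $|z_\vartheta-z_\theta|\le4s/a$. The excess risk is therefore at least $c_1s^{-1}\operatorname{Var}\{g(X,\vartheta)-g(X,\theta)\}$, with $c_1=c_1(a)>0$.

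The loss is 1-Lipschitz in $z_\vartheta$. Symmetrization and contraction bound its expected uniform deviation over the $\ell_1$ ball by a constant times $s\{\log(2|\widehat{\mathcal D}|)/n_1\}^{1/2}$. Consequently
$$E\operatorname{Var}\{g(X,\hat\theta)-g(X,\theta)\}\le c_2(a)\,s^2\{\log(2|\widehat{\mathcal D}|)/n_1\}^{1/2}.\tag{12}$$
Markov's inequality completes the proof. ∎

## Appendix 3: Proof of Theorem 2

On the screening event, (C4) gives
$$\|\hat\theta-\theta\|_2^2\le(2s|\widehat{\mathcal D}|)^b\operatorname{Var}\{g(X,\hat\theta)-g(X,\theta)\}.$$
The bound on $|\widehat{\mathcal D}|$ does not depend on $n_1$. By (12), taking $n_1$ to be a large enough power of $K$ ensures $\|\hat\theta-\theta\|_2<1/(2K)$ except with probability $\epsilon/4$. Moreover,
$$P\Big(\min_{S\in\mathcal M}|\theta_S|<1/K\Big)\le2s/(\sigma K)\le\epsilon/4.$$
This proves (i), and (ii) follows at once.

For the last assertion, let $f=\sum_Sc_SX_S$ have $N$ nonconstant terms of order at most $k$. Write $\partial_S=\prod_{j\in S}\partial_j$. Expanding $\partial_Sf$ about $X$ and evaluating at the origin gives
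$$c_S=\sum_{U\cap S=\emptyset}(-1)^{|U|}X_U\,\partial_{S\cup U}f(X).$$
At most $N2^k$ summands are not identically zero. By repeated use of (5), each has second moment at most $a^{-k}\operatorname{Var}f$. Therefore
$$\operatorname{Var}f\ge N^{-3}(a/4)^k\sum_Sc_S^2,$$
which gives (C4) when $k=O(\log2s)$. Under strong heredity, a term of order $k$ forces $2^k-1\le s$, so we may take $k=\lfloor\log_2(s+1)\rfloor$. ∎
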